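# Sharp $H^{3/2}$-Stability of Sobolev Boundary Enforcement for PDEs with Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobolev-Stable Boundary Enforcement (SSBE) loss for physics-informed neural networks combines an $L^2$ residual with an $H^1$ boundary penalty. Zhou, Chen, Luo and Xiang proved that it controls the $H^1$ error for linear elliptic equations with Lipschitz leading coefficients and a large zeroth-order term. We prove stability for measurable coefficients of Cordes type and for fully nonlinear equations, with no largeness assumption. The loss controls the $H^{3/2}$ error on convex and $C^2$ domains, and the $H^s$ error for every $s<3/2$ on $C^1$ domains. In this class the $H^1$ penalty is optimal: in dimension at least three, no $H^t$ penalty with $t<1$ controls even the $L^1$ error. We also obtain a parabolic estimate and, on convex domains, explicit constants independent of the dimension.

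## 1 Introduction

Physics-informed neural networks (PINNs) [17] approximate the solution of a partial differential equation by minimizing its residual together with a boundary penalty. A small loss certifies a small error only if a stability estimate is available. The choice of boundary norm determines which errors are controlled, and for which equations.

**Problem Settings.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. We consider
$$F[u]:=F(x,D^2u,\nabla u,u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1.1}$$
The linear case is $F[u]=Lu:=-A:D^2u+b\cdot\nabla u+cu$. Up to equivalent boundary norms, the **SSBE** loss of Zhou, Chen, Luo and Xiang [24] is
$$\mathcal R(v)=\frac1{|\Omega|}\|F[v]-f\|_{L^2(\Omega)}^2+\frac1{|\partial\Omega|}\|v-g\|_{H^1(\partial\Omega)}^2 .$$
Their elliptic stability theorem gives
$$\|u-v\|_{H^1(\Omega)}^2\le C\,\mathcal R(v),\qquad v\in H^2(\Omega), \tag{1.2}$$
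for linear equations on $C^1$ domains, with $A$ Lipschitz and $c$ sufficiently large. The Lipschitz condition allows the equation to be treated in divergence form.

More than (1.2) is known when the coefficients have some regularity. The trace norm $H^{1/2}(\partial\Omega)$ already suffices for $H^1$ stability in divergence form, a fact used for PINNs in [1]. For the Laplacian on Lipschitz domains, $H^1$ boundary data give $H^{3/2}$ solutions [9]. Weighted estimates corresponding to $H^s$, $s<3/2$, are known for continuous coefficients on $C^1$ domains [10]. They are also known in a half-space for coefficients that are measurable in the normal direction and have small mean oscillation in the others [5].

For coefficients measurable in all directions, the standard $L^2$ theory assumes the Cordes condition and works in $H^2$ on convex or $C^2$ domains [3, 14, 19, 21]. It therefore requires a boundary error that is small in $H^{3/2}(\partial\Omega)$, which SSBE does not provide. The weighted Cordes theories in [2, 11] use smooth weights on unbounded domains or weights singular at a point. Recent work on PINNs uses the Cordes condition to design the loss [8], or builds the boundary condition into the network to obtain $H^2$ estimates [22]. To our knowledge, stability with an $H^1$ boundary penalty has not been established for Cordes coefficients.

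Our results are as follows.

- **A stronger estimate under weaker hypotheses.** Theorem 4.3 improves the norm in (1.2) to $H^{3/2}$ on convex and $C^2$ domains, and to every $H^s$, $s<3/2$, on $C^1$ domains. It covers all continuous elliptic coefficients, measurable Cordes coefficients, and the associated Bellman and Isaacs equations. It requires only $c\ge0$.
- **The exact boundary norm.** For $d\ge3$, every penalty $H^t(\partial\Omega)$ with $t<1$ fails in this class. For $d\ge5$, SSBE itself can fail at an arbitrarily flat reentrant cone (Theorem 3.1).
- **Parabolic problems.** Theorem 4.6 gives $L^2(0,T;H^{3/2})$ stability for coefficients measurable in space, with an $H^1$ initial penalty.
- **Explicit constants.** Theorem 5.1 gives dimension-free constants on convex domains.

The starting point is the weighted Reilly formula of Qiu and Xia [16]. Xia and Xiong [23] applied it to harmonic functions, with a concave function of the distance to the boundary as weight. Lemma 4.1 adapts their idea. We use it as a weighted Miranda–Talenti inequality with constant exactly one, which is what the Cordes argument requires.

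Section 2 fixes the setting and Section 3 constructs the counterexamples. Section 4 proves the stability theorems, and Section 5 computes the constants. Auxiliary facts about weighted spaces are proved in Appendix A.

## 2 Mathematical Setup and Preliminaries

### 2.1 Domains and Weighted Sobolev Spaces

All domains are bounded and Lipschitz unless stated otherwise. We write $\delta=\operatorname{dist}(\cdot,\partial\Omega)$, $n$ for the outer normal, and $\nabla_\tau$ for the tangential gradient. Thus $\|g\|_{H^1(\partial\Omega)}^2=\int_{\partial\Omega}(g^2+|\nabla_\tau g|^2)$. Matrices carry the Frobenius norm.

**Definition 2.1 (Convex type).** A domain $\Omega$ is of *convex type* if every boundary point has a neighborhood $U$ and a $C^2$ diffeomorphism $\Phi$ on $U$ such that $\Phi(U\cap\Omega)=\Phi(U)\cap K$ for some convex domain $K$.

Convex domains, $C^2$ domains, and the perforated squares of [24] are examples.

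For $1\le\beta<2$ and $\mu\ge0$, put
$$\|h\|_\beta^2=\int_\Omega\delta^\beta|h|^2,\qquad N_\mu(w)^2=\|D^2w\|_\beta^2+2\mu\|\nabla w\|_\beta^2+\mu^2\|w\|_\beta^2 .$$
A numerical subscript on a norm always refers to this weight. Let $Y_\beta$ and $X_\beta$ be the Hilbert spaces with norms $\|\cdot\|_\beta$ and $N_1$, and let $X^0_\beta=X_\beta\cap H_0^1(\Omega)$.

**Lemma 2.2 (Embedding and extension).**

(a) $X_\beta$ embeds continuously in $H^{2-\beta/2}(\Omega)$.

(b) There is a linear extension operator $E$ that is bounded from $L^2(\partial\Omega)$ to $L^2(\Omega)$, from $H^{1/2}(\partial\Omega)$ to $H^1(\Omega)$, and from $H^1(\partial\Omega)$ to $X_1$.

(c) For $0<a\le\ell\le\ell_0(\Omega)$,
$$\int_\Omega|h|^2+\Big(\frac\ell a\Big)^{1/2}\int_{\{\delta<a\}}|h|^2\le C\int_\Omega\min(\delta,\ell)\big(\ell^{-1}|h|^2+\ell|\nabla h|^2\big).$$

We use the regularized flattening of Nečas and Dahlberg–Kenig–Stein. Fix an even mollifier $\eta\ge0$ supported in the unit ball of $\mathbb R^{d-1}$. For a function $\varphi$ with Lipschitz constant $\kappa$, set
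$$\Psi(x',y)=\big(x',\,y+(\eta_{y/(1+2\kappa)}*\varphi)(x')\big).$$
Since $\frac12\le\partial_y\Psi_d\le\frac32$, this is a bi-Lipschitz map of $\mathbb R^d_+$ onto $\{x_d>\varphi(x')\}$. Differentiating the convolution gives
$$|D\Psi-I|+y|D^2\Psi|\le C_d\,\kappa(1+\kappa). \tag{2.1}$$

### 2.2 PDEs and Assumptions

Fix $\lambda,\varepsilon\in(0,1]$, $M\ge0$, and a continuous field $G$ of symmetric positive definite matrices on $\overline\Omega$. Write $\tilde A=G^{-1/2}AG^{-1/2}$. Let $\mathcal K(x)$ be the set of triples $(A,b,c)$, with $A$ symmetric, such that
$$\lambda I\le A\le\lambda^{-1}I,\qquad \operatorname{tr}\tilde A\ge\sqrt{d-1+\varepsilon}\,|\tilde A|,\qquad |b|\le M,\qquad 0\le c\le M. \tag{2.2}$$
This set is compact and convex. For $G=I$, the second inequality is the Cordes condition. With $\gamma=\operatorname{tr}\tilde A/|\tilde A|^2$ it gives
$$|I-\gamma\tilde A|^2=d-(\operatorname{tr}\tilde A)^2/|\tilde A|^2\le1-\varepsilon. \tag{2.3}$$

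**Assumption 1 (Elliptic problem).** The function $F$ is measurable in $x$, and $F(x,0,0,0)=0$. For almost every $x$ and any two arguments, there is $(A,b,c)\in\mathcal K(x)$ such that
$$F(x,H,p,r)-F(x,H',p',r')=-A:(H-H')+b\cdot(p-p')+c(r-r').$$

**Remark 2.3.** Assumption 1 holds for linear operators with measurable coefficients in $\mathcal K(x)$. By compactness and convexity, it also holds for countable inf–sup combinations of such operators. For $d=2$, every uniformly elliptic measurable $A$ is allowed, with $G=I$.

In any dimension, every continuous elliptic $A$ is allowed, with $G=A$ and $\varepsilon=1$. Hence the operators of [24], written in non-divergence form, are included. For them the solution constructed below is the usual weak solution, by uniqueness of the latter.

**Assumption 2 (Parabolic problem).** The matrix $A\in C([0,T];L^\infty(\Omega))$ is symmetric, and $b,c$ are bounded and measurable. For each $t$ there are a field $G$ as above, a measurable function $\gamma$, and $\theta\in(0,1)$ such that
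$$|I-\gamma\tilde A(\cdot,t)|^2+(1-\gamma)^2\le\theta^2\quad\text{a.e. in }\Omega .$$

For $G=I$ this is the parabolic Cordes condition; see [14, 20]. Every continuous elliptic $A$ satisfies it.

### 2.3 Classical Results

We use the following facts.

**(K1)** For $w\in H_0^1(\Omega)$, Hardy's inequality $\|w/\delta\|_{L^2}\le C\|\nabla w\|_{L^2}$ holds. One may take $C=2$ if $\Omega$ is convex [13]. In particular, $Y_\beta$ embeds in $H^{-1}(\Omega)$.

**(K2)** Let $L$ be elliptic, with coefficients smooth on $\overline\Omega$ and $c\ge0$. Then $L:H_0^1\to H^{-1}$ is invertible and satisfies the weak maximum principle [6, Chapter 8]. For $z\in H_0^1$ we also have:

- If $Lz\in L^2$ and $\Omega$ is convex, then $z\in H^2$ [7, Theorem 3.2.1.2]. By localization this holds on domains of convex type.
- If $Lz\in L^\infty$ and $\Omega$ is $C^1$, then $z\in W_0^{1,p}$ for every $p<\infty$ [18].

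**(K3)** Let $X\subset Y$ be densely embedded Hilbert spaces, and let $t\mapsto L_t\in\mathcal L(X,Y)$ be continuous on $[0,T]$. Suppose each $-L_t$, with domain $X$, generates an analytic semigroup on $Y$. Then $z\mapsto z'+L_tz$ is an isomorphism from $\{z\in L^2(0,T;X)\cap H^1(0,T;Y):z(0)=0\}$ onto $L^2(0,T;Y)$ [4, 15].

## 3 Failure of Weaker Boundary Penalties

For Lipschitz coefficients, the SSBE penalty has half a derivative more than $H^1$ stability requires. For Cordes coefficients, none of it can be removed.

**Theorem 3.1 (Instability).** Suppose that either

(i) $d\ge3$ and $0\le t<1$, or

(ii) $d\ge5$ and $t=1$.

Then there are a domain $\Omega$ with $0\in\partial\Omega$, a symmetric $A\in C^\infty(\overline\Omega\setminus\{0\})$ with $\sup|A-I|<1$, a ball $B\subset\Omega$, and functions $v_k\in H^2(\Omega)$ such that
$$A:D^2v_k=0,\qquad \|v_k\|_{H^t(\partial\Omega)}\to0,\qquad v_k\ge1\ \text{ on }B .$$
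In case (i), $\Omega$ is smooth and convex. In case (ii), it is smooth except for one reentrant conical point of arbitrarily small slope.

Such an $A$ satisfies (2.2) with $G=I$, because the $\gamma$ in (2.3) minimizes $|I-\gamma A|$. Thus for zero data the loss tends to zero while the $L^1$ error stays bounded below.

**Example Construction.** For $0\le\sigma\le\frac12$, let $\mathcal C_\sigma=\{x:x_d>-\sigma|x|\}$.

**Lemma 3.2 (Singular solutions).** Let either $d\ge3$, $\sigma=0$ and $\alpha>\frac{d-3}2$, or let $d\ge4$, $\alpha=\frac{d-3}2$ and $\sigma>0$ be sufficiently small. Then there is a strictly increasing $\phi\in C^\infty[-\sigma,1]$, with $\phi(-\sigma)=0$, such that $W=|x|^{-\alpha}\phi(x_d/|x|)$ satisfies
$$|\Delta W|<|D^2W|\quad\text{on }\overline{\mathcal C_\sigma}\setminus\{0\}.$$

*Proof.* By homogeneity we may work on the unit sphere. Put $s=x_d$, $\psi=\alpha\phi+s\phi'$, and $e=e_d-sx$, so that $|e|^2=1-s^2$. The radial, mixed, and tangential blocks of $D^2W$ are
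$$\alpha(\alpha+1)\phi,\qquad-(\alpha+1)\phi'e,\qquad-\psi I_{d-1}+\phi''e\otimes e .$$
Consequently
$$|D^2W|^2-(\Delta W)^2=(d-1)\psi P_1+2(1-s^2)P_2, \tag{3.1}$$
where
$$P_1=\alpha(2\alpha+4-d)\phi-(d-2)s\phi',$$
$$P_2=(\alpha+1)^2\phi'^2+\phi''\big(\alpha(d-3-\alpha)\phi+(d-2)s\phi'\big).$$

For a small $\kappa>0$, choose
$$a=\frac\alpha{2\alpha+1},\qquad z=s+\sigma+\kappa,\qquad\phi=z^a-\kappa^a .$$
Let $p=\phi/z^a\in[0,1)$ and $q=(d-2)s/((2\alpha+1)z)$. In both cases of the lemma,
$$q\le\vartheta:=\frac{d-2}{(2\alpha+1)(1+\sigma)}<1 .$$
Since $\alpha\ge\frac{d-3}2$ and $(\alpha+1)^2a=(1-a)\alpha(\alpha+1)$, we obtain $P_1\ge\alpha z^a(p-q)$ and
$$P_2=a(1-a)\alpha z^{2a-2}\big(\alpha+1-(d-3-\alpha)p-q\big)\ge a(1-a)\alpha(1-q)z^{2a-2}>0 .$$
Also $|\psi P_1|\le C(d,\alpha)z^{2a-2}(z+|s|)^2$. We check that (3.1) is positive in three ranges.

1. If $s<0$, then $q<0$ and $z+|s|=\sigma+\kappa$. The second term dominates once $\sigma+\kappa$ is below a constant depending only on $d$ and $\alpha$. Fix $\sigma$ accordingly.
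2. If $s\ge0$ and $p\le\vartheta$, then $s\le z\le(1-\vartheta)^{-1/a}\kappa$. The second term dominates once $\kappa$ is small.
3. If $s\ge0$ and $p>\vartheta$, then $\psi$, $P_1$ and $P_2$ are all positive. ∎

*Proof of Theorem 3.1.* In case (i), take $\sigma=0$ and $\frac{d-3}2<\alpha<\frac{d-1}2-t$. In case (ii), take the second profile of Lemma 3.2 and decrease $\alpha$ slightly, keeping $\phi$ fixed. The strict inequality in the lemma persists by compactness. In both cases
$$0<\alpha<\tfrac{d-1}2-t. \tag{3.2}$$
Normalize $\phi(1)=1$ and define
$$A=I-\frac{\Delta W}{|D^2W|^2}D^2W .$$
Then $A$ is homogeneous of degree zero, $A:D^2W=0$, and $\theta:=\sup|A-I|<1$. Choose $\Omega\subset\mathcal C_\sigma$ agreeing with $\mathcal C_\sigma$ in $B_1$, smooth away from $0$, and convex if $\sigma=0$.

Let $\chi\in C_c^\infty(B_5)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_4$. For $0<\ell<\frac15$ and $j>5/\ell$, set
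$$g_\ell=\ell^{-\alpha}\chi(x/\ell),\qquad A_j=I+(1-\chi(jx))(A-I).$$
The matrix $A_j$ is smooth, satisfies $|A_j-I|\le\theta$, and equals $A$ for $|x|\ge\ell$. Let $v_{\ell,j}\in C(\overline\Omega)\cap C^2(\Omega)$ solve $A_j:D^2v=0$ with boundary values $g_\ell$ [6, Theorem 9.30]. Then $0\le v_{\ell,j}\le\ell^{-\alpha}$.

For large $N=N(d,\theta)$, the function $\Gamma(x)=2^{-N}(|x+e_d|^{-N}-3^{-N})$ is a subsolution for every coefficient matrix within distance $\theta$ of $I$. On $\overline{\mathcal C_\sigma}$ we have $\Gamma\le\chi$, and $\Gamma\ge c_0>0$ where $|x|\le1$. Comparison with $\ell^{-\alpha}\Gamma(x/\ell)$ gives $v_{\ell,j}\ge c_0\ell^{-\alpha}$ for $|x|\le\ell$. A second comparison gives
$$v_{\ell,j}\ge c_0(W-1)\quad\text{in }\Omega\cap\{\ell<|x|<1\}. \tag{3.3}$$

For fixed $\ell$, the functions $v_{\ell,j}$ are bounded in $H^2(\Omega)$. In case (i), use the Miranda–Talenti inequality $\|D^2z\|_{L^2}\le\|\Delta z\|_{L^2}$, valid on $H^2\cap H_0^1$ of a convex domain [14]. It gives
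$$(1-\theta)\|D^2(v_{\ell,j}-g_\ell)\|_{L^2}\le\|A_j:D^2g_\ell\|_{L^2}.$$
In case (ii), $|\nabla A_j|\le C/|x|$ uniformly in $j$. Schauder estimates on rescaled dyadic annuli then give $|D^iv_{\ell,j}|\le C_\ell|x|^{-i}$ for $i\le2$. These bounds are square integrable because $d\ge5$.

A weak limit $v_\ell\in H^2(\Omega)$ solves $A:D^2v_\ell=0$, has trace $g_\ell$, and satisfies (3.3). Hence, for small $\ell$, $v_\ell\ge c_0$ on a fixed ball where $W>2$. Scaling and interpolation give
$$\|g_\ell\|_{H^t(\partial\Omega)}\le C\ell^{(d-1)/2-t-\alpha},$$
which tends to zero by (3.2). The functions $v_\ell/c_0$, along a sequence $\ell\to0$, have the required properties. ∎

## 4 $H^{3/2}$-Stability Analysis of SSBE

We begin with two weighted inequalities for the Laplacian.

**Lemma 4.1 (Convex domains).** Let $K$ be convex, $\mu\ge0$, and $V=\min(\delta,a)$ with $0<a\le\infty$. If $w\in X_1(K)$ has trace in $H^1(\partial K)$, then
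$$\int_KV\big(|D^2w|^2+2\mu|\nabla w|^2+\mu^2w^2\big)\le\int_KV(\mu w-\Delta w)^2+\int_{\partial K}\big(|\nabla_\tau w|^2+\mu w^2\big).$$

*Proof.* First let $w\in C^\infty(\mathbb R^d)$. The matrix
$$\mathsf T=(|\nabla w|^2+\mu w^2)I-\nabla w\otimes\nabla w$$
is positive semidefinite, and
$$\operatorname{div}\operatorname{div}\mathsf T=|D^2w|^2+2\mu|\nabla w|^2+\mu^2w^2-(\mu w-\Delta w)^2 .$$
Extend $\delta$ to $\mathbb R^d$ by $\min_{|e|=1}(h_K(e)-e\cdot x)$, where $h_K$ is the support function. Then $V$ is concave and $1$-Lipschitz. At almost every boundary point the supporting hyperplane is unique, so $V$ is differentiable there with $\nabla V=-n$.

The mollifications $V_j$ are concave, and their gradients converge to $\nabla V$ at every point of differentiability. Two integrations by parts give
$$\int_KV_j\operatorname{div}\operatorname{div}\mathsf T=\int_KD^2V_j:\mathsf T+\int_{\partial K}\big(V_j\operatorname{div}\mathsf T-\mathsf T\nabla V_j\big)\cdot n .$$
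The first term on the right is nonpositive. By dominated convergence, the second tends to $\int_{\partial K}\mathsf Tn\cdot n$. This proves the inequality for smooth $w$, and by density for $w\in H^2(K)$.

For general $w$, choose $f_j\in L^2$ converging to $\mu w-\Delta w$ in $Y_1$. By mollification in boundary charts, choose $g_j\in C^\infty(\mathbb R^d)$ converging to $w$ in $H^1(\partial K)$. The solutions of $\mu w_j-\Delta w_j=f_j$ with trace $g_j$ lie in $H^2$ by (K2). They converge to $w$ in $H^1$ by (K1). The inequality follows by weak lower semicontinuity. ∎

On $C^1$ domains, flattening creates a drift of size $o(1/\delta)$. To absorb it by Hardy's inequality we need a weight exponent above one, with a constant still close to one.

**Lemma 4.2 (Half-space).** Let $1<\beta<\frac32$ and $\mu\ge0$. If $w\in H_0^1(\mathbb R^d_+)$ has bounded support and $\|D^2w\|_\beta<\infty$, then
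$$(3-2\beta)N_\mu(w)^2\le\|\mu w-\Delta w\|_\beta^2 .$$

*Proof.* Take the Fourier transform in $x'$. For almost every $\xi$, let $h(y)$ be the real or imaginary part of $\hat w(\xi,y)$, and put $m=|\xi|^2+\mu$. Since $h(0)=0$ and $\|h''\|_\beta<\infty$, we have $h'=O(y^{(1-\beta)/2})$ and $h=O(y^{(3-\beta)/2})$ at zero. All boundary terms below therefore vanish.

With $J=\int_0^\infty y^{\beta-2}h^2$, integration by parts gives
$$\|mh-h''\|_\beta^2=\|h''\|_\beta^2+2m\|h'\|_\beta^2+m^2\|h\|_\beta^2-m\beta(\beta-1)J. \tag{4.1}$$
The function $k=yh'-h$ vanishes at zero and satisfies $k'=yh''$. By the one-dimensional Hardy inequality,
$$\int_0^\infty y^{\beta-4}k^2\le\frac4{(3-\beta)^2}\|h''\|_\beta^2\le4\|h''\|_\beta^2 .$$
Also $\int_0^\infty y^{\beta-2}hk=-\frac{\beta+1}2J$. Hence $J\le2\|h\|_\beta\|h''\|_\beta$, and
$$m\beta(\beta-1)J\le2(\beta-1)\big(\|h''\|_\beta^2+m^2\|h\|_\beta^2\big).$$
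Insert this in (4.1), add the real and imaginary parts, and integrate in $\xi$. The first three terms on the right of (4.1) give exactly $N_\mu(w)^2$. ∎

### Stability Analysis for the Elliptic Problem

**Theorem 4.3 (Elliptic stability).** Suppose Assumption 1 holds, and that either

- $\Omega$ is of convex type and $\beta=1$, or
- $\Omega$ is $C^1$ and $1<\beta<1+\varepsilon/2$.

For every $f\in Y_\beta$ and $g\in H^1(\partial\Omega)$, problem (1.1) has a unique solution $u\in X_\beta$. If $f\in L^2(\Omega)$, then for all $v\in H^2(\Omega)$,
$$\|u-v\|_{H^{2-\beta/2}(\Omega)}^2+\int_\Omega\delta^\beta|D^2(u-v)|^2\le C\,\mathcal R(v). \tag{4.2}$$
The constant depends only on $\Omega,\beta,G,\lambda,\varepsilon$ and $M$.

Since the spaces $X_\beta$ are nested, $u$ does not depend on the admissible $\beta$.

*Proof.* We may replace $G$ by a uniformly close smooth field, at the cost of an arbitrarily small decrease of $\varepsilon$. Decrease $\lambda$ if necessary so that $(G(x),0,0)\in\mathcal K(x)$. Fix $\theta=\sqrt{1-\varepsilon}$ and $\theta'$ with
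$$\theta<\theta'<\sqrt{3-2\beta}.$$
The main claim is that, uniformly over linear operators with measurable coefficients in $\mathcal K(x)$,
$$N_1(w)\le C\|Lw\|_\beta,\qquad w\in X_\beta^0. \tag{4.3}$$

Multiply $L$ by the function $\gamma$ in (2.3), which is bounded above and away from zero. We may then assume
$$A=G^{1/2}(I-P)G^{1/2},\qquad|P|\le\theta,\qquad|b|\le C,\qquad0\le c\le C .$$
Extend $P,b,c$ by zero and mollify. These bounds are preserved, and for fixed $w$ the resulting residuals converge in $Y_\beta$ by dominated convergence. It is thus enough to prove (4.3) for smooth coefficients, with a constant independent of the derivatives of $P,b,c$.

*Step 1: an estimate with a large parameter.* We show that, for some fixed $\mu\ge1$,
$$N_\mu(w)\le C\|(\mu+L)w\|_\beta,\qquad w\in X_\beta^0. \tag{4.4}$$
For a smooth cutoff $\chi$, we have $\|[L,\chi]w\|_\beta\le C_\chi\mu^{-1/2}N_\mu(w)$. By a finite partition of unity, it suffices to prove (4.4) for $w$ supported near a given $x_0\in\overline\Omega$, for all large $\mu$, with $C$ independent of $\mu$.

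Suppose $x_0$ is a boundary point of a domain of convex type. Compose the chart $\Phi$ with an affine map so that $D\Phi(x_0)G(x_0)^{1/2}$ is orthogonal. The model domain $K$ remains convex. Near $x_0$, the transformed leading matrix $D\Phi\,A\,D\Phi^{\mathsf T}$ is within $\theta'$ of $I$. Thus $\tilde w=w\circ\Phi^{-1}\in X_1^0(K)$ satisfies
$$|\mu\tilde w-\Delta\tilde w|\le|(\mu+L)w|\circ\Phi^{-1}+\theta'|D^2\tilde w|+C(|\nabla\tilde w|+|\tilde w|).$$
The two distance functions are comparable on the support. Lemma 4.1 gives
$$N_\mu(\tilde w)\le C\|(\mu+L)w\|_1+(\theta'+C\mu^{-1/2})N_\mu(\tilde w),$$
and the last term is absorbed for large $\mu$. The same argument treats interior points of either kind of domain. There we take $\Phi$ affine and $K$ a ball, and all weights are comparable to one on the support.

Now let $x_0$ be a boundary point of a $C^1$ domain. After an affine change of variables, $G(x_0)=I$ and the tangent plane is horizontal. Given $\kappa\in(0,1)$, in a sufficiently small neighborhood we have $|A-I|\le\theta'$, and $\Omega$ agrees with the epigraph of a globally $\kappa$-Lipschitz function. Put $\tilde w=w\circ\Psi$.

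For $\beta>1$ and $h$ of bounded support, Hardy's inequality reads
$$\int_0^\infty y^{\beta-2}h^2\le\frac4{(\beta-1)^2}\int_0^\infty y^\beta h'^2. \tag{4.5}$$
Applying it to $(\nabla w)\circ\Psi$ and using (2.1), we get $\|D^2\tilde w\|_\beta<\infty$. The chain rule also gives
$$|\mu\tilde w-\Delta\tilde w|\le|(\mu+L)w|\circ\Psi+(\theta'+C\kappa)|D^2\tilde w|+C\kappa\frac{|\nabla\tilde w|}y+C(|\nabla\tilde w|+|\tilde w|).$$
By Lemma 4.2 and (4.5),
$$\sqrt{3-2\beta}\,N_\mu(\tilde w)\le C\|(\mu+L)w\|_\beta+\Big(\theta'+\frac{C\kappa}{\beta-1}+C\mu^{-1/2}\Big)N_\mu(\tilde w).$$
Choose $\kappa$ small and then $\mu$ large, and absorb the last term. Finally, (2.1) and (4.5) give $N_\mu(w)\le CN_\mu(\tilde w)$. This proves (4.4).

*Step 2: qualitative regularity.* Let $\mu'\ge0$ and $h\in L^\infty$. We claim that the weak solution $z\in H_0^1$ of $(\mu'+L)z=h$ belongs to $X_\beta$. No uniform bound is needed in this step.

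On domains of convex type the claim follows from (K2). On $C^1$ domains, (K2) and Morrey's inequality give $|z|\le C\delta^a$ for every $a<1$. Summing interior $H^2$ estimates over Whitney cubes, we obtain
$$\|D^2z\|_\beta^2\le C\int_\Omega\big(\delta^{\beta-4}z^2+\delta^\beta h^2\big).$$
This is finite when $2a>3-\beta$, which is possible because $\beta>1$.

*Step 3: removal of the parameter.* Let $S=L^{-1}$ and $R=(\mu+L)^{-1}$ be the weak solution operators. By (K1) and (K2), the norm $\Lambda=\|S\|_{Y_\beta\to Y_\beta}$ is finite. We bound it uniformly.

By Steps 1 and 2, density, Lemma 2.2(a) and the Sobolev embedding, there is $p>2$ with
$$\|Rh\|_{L^p}\le C\|h\|_\beta .$$
We also have $\|Sh\|_{L^\infty}\le C\|h\|_{L^\infty}$. Indeed, if $\Omega\subset\{0<x_1<D\}$, then $L(e^{ND}-e^{Nx_1})\ge1$ for large $N$, and the maximum principle applies. Both constants are uniform.

Let $\|h\|_\beta\le1$. Split $k=\mu Rh$ as $k_1+k_2$, where $k_1=k\mathbf 1_{\{|k|>H\}}$. Then $|k_2|\le H$, and
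$$\|k_1\|_\beta\le CH^{1-p/2}\le\tfrac12$$
for a uniform choice of $H$. The identity $Sh=Rh+Sk_1+Sk_2$ gives $\Lambda\le C+\Lambda/2$, so $\Lambda\le2C$.

For $w\in X_\beta^0$ we have $w=SLw$. By (4.4),
$$N_1(w)\le C\big(\|Lw\|_\beta+\mu\|w\|_\beta\big)\le C(1+\mu\Lambda)\|Lw\|_\beta .$$
This proves (4.3).

*Step 4: boundary data and nonlinearity.* Let $u_1,u_2\in X_\beta$ have traces in $H^1(\partial\Omega)$, and put $w=u_1-u_2$. By Assumption 1 and Filippov's measurable selection lemma, $F[u_1]-F[u_2]=Lw$ for some $L$ with measurable coefficients in $\mathcal K(x)$. Applying (4.3) to $w-E(w|_{\partial\Omega})$ gives
$$N_1(u_1-u_2)\le C\big(\|F[u_1]-F[u_2]\|_\beta+\|u_1-u_2\|_{H^1(\partial\Omega)}\big). \tag{4.6}$$
This proves uniqueness and, with Lemma 2.2(a), the estimate (4.2).

For existence, let $L_0=-G:D^2$. Its range on $X_\beta^0$ is closed by (4.3) and dense in $Y_\beta$ by Step 2, so $L_0$ is onto. The maps
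$$F_s=(1-s)L_0+sF:\ Eg+X_\beta^0\to Y_\beta,\qquad0\le s\le1,$$
are uniformly Lipschitz. By convexity of $\mathcal K(x)$, they satisfy (4.6) with a single constant. If $F_s$ is onto, its inverse is therefore Lipschitz with that constant. The contraction principle then shows that $F_{s'}$ is onto whenever $|s'-s|\le s_0$, with $s_0>0$ independent of $s$. Finitely many steps reach $s=1$. ∎

**Remark 4.4 (Optimality).** Theorem 3.1 shows that the boundary norm cannot be lowered for $d\ge3$, and that general Lipschitz domains cannot be admitted for $d\ge5$. Two further limits come from classical examples.

First, the exponent $3/2$ cannot be raised. On the unit cube, the harmonic function $e^{-kx_d}\cos kx_1$ has $H^1$ boundary norm $O(k)$ and $H^s$ norm of order $k^{s-1/2}$.

Second, for $d\ge3$ the constant $d-1$ in (2.2) cannot be lowered; compare [21]. If $2-\frac d2<p<1$ and $p\ne0$, then $1-|x|^p\in H^2(B_1)\cap H_0^1(B_1)$ solves the homogeneous equation with
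$$A=I+\Big(\frac{d-1}{1-p}-1\Big)\frac{x\otimes x}{|x|^2}.$$
Here $(\operatorname{tr}A)^2/|A|^2\to d-1$ as $p\downarrow2-\frac d2$.

### Stability Analysis for the Parabolic Problem

A complex spectral parameter produces a cross term without a sign. We make that term small by flattening the weight at the parabolic length scale.

**Lemma 4.5 (Complex parameter).** Let $K$ be convex and let $\kappa>0$ be sufficiently small. Suppose $\operatorname{Re}\zeta\ge0$ and $\ell:=|\zeta|^{-1/2}\le\ell_0(K)$. For complex-valued $w\in X_1^0(K)$, set
$$V=\min(\delta,\kappa\ell)+\kappa^2\delta,\qquad Q=\int_KV\big(|D^2w|^2+|\zeta|^2|w|^2\big).$$
Then, with $C=C(K)$,
$$|\zeta|\int_KV|\nabla w|^2\le CQ,\qquad(1-C\kappa^{1/4})Q\le\int_KV|\zeta w-\Delta w|^2 .$$

*Proof.* Let $Q'=Q+|\zeta|\int V|\nabla w|^2$ and $K'=\{\delta<\kappa\ell\}$. Since $\min(\delta,\ell)\le V/\kappa$, Lemma 2.2(c) gives
$$\|w\|_{L^2(K)}^2\le\frac{C\ell^3}\kappa Q',\qquad\|\nabla w\|_{L^2(K)}^2\le\frac{C\ell}\kappa Q',\qquad\|\nabla w\|_{L^2(K')}^2\le\frac{C\ell}{\kappa^{1/2}}Q'.$$
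By (K1), $\|w\|_{L^2(K')}\le2\kappa\ell\|\nabla w\|_{L^2(K)}$. As $|\nabla V|\le\mathbf 1_{K'}+\kappa^2$, it follows that
$$J:=|\zeta|\int_K|\nabla V||w||\nabla w|\le C\kappa^{1/4}Q'.$$
Since $Vw\in H_0^1$, we have
$$-\int_KVw\Delta\bar w=\int_KV|\nabla w|^2+\int_Kw\nabla V\cdot\nabla\bar w. \tag{4.7}$$
Thus $Q'\le CQ+J$, and hence $Q'\le CQ$ for small $\kappa$.

Lemma 4.1, applied to each summand of $V$ and to the real and imaginary parts of $w$, gives $\int V|D^2w|^2\le\int V|\Delta w|^2$. Expanding the square and using (4.7) and $\operatorname{Re}\zeta\ge0$, we obtain $\int V|\zeta w-\Delta w|^2\ge Q-2J$. ∎

Write $\Omega_T=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$.

**Theorem 4.6 (Parabolic stability).** Let $\Omega$ be of convex type and suppose Assumption 2 holds. Let $f\in L^2(\Omega_T)$, $g\in H^1(\Sigma)$ and $u_0\in H^1(\Omega)$, with $u_0|_{\partial\Omega}=g(\cdot,0)$. Then the problem
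$$u_t+Lu=f,\qquad u|_\Sigma=g,\qquad u(0)=u_0$$
has a unique solution in $L^2(0,T;X_1)\cap H^1(0,T;Y_1)$. For every $v\in H^2(\Omega_T)$, the error $w=u-v$ satisfies
$$\max_{[0,T]}\|w\|_{L^2(\Omega)}^2+\int_0^T\big(\|w\|_{H^{3/2}(\Omega)}^2+\|w_t\|_1^2\big)\,dt\le C\Big(\|v_t+Lv-f\|_{L^2(\Omega_T)}^2+\|v-g\|_{H^1(\Sigma)}^2+\|v(0)-u_0\|_{H^1(\Omega)}^2\Big),$$
where $C$ depends only on $\Omega$, $T$ and the coefficients.

*Proof.* Fix $t$ and let $L_t=-A(\cdot,t):D^2$. Choose $\theta'\in(\theta,1)$. In the charts of Step 1 above, $\gamma(\zeta+L_t)w$ differs from $\zeta\tilde w-\Delta\tilde w$ by at most
$$\theta'\big(|D^2\tilde w|^2+|\zeta|^2|\tilde w|^2\big)^{1/2}+C|\nabla\tilde w| .$$
Fix $\kappa$ in Lemma 4.5 so that $1-C\kappa^{1/4}>\theta'^2$. For large $|\zeta|$ both terms are absorbed in the $V$-weighted norm. Since $\kappa^2\delta\le V\le2\delta$, the partition of unity argument gives
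$$N_{|\zeta|}(w)\le C\|(\zeta+L_t)w\|_1$$
for $w\in X_1^0$, $\operatorname{Re}\zeta\ge0$ and $|\zeta|$ large.

By Theorem 4.3, $L_t:X_1^0\to Y_1$ is invertible, and $\zeta+L_t$ is a compact perturbation of it. Being injective, $\zeta+L_t$ is therefore invertible for these $\zeta$. The estimate shows that $-L_t$ generates an analytic semigroup on $Y_1$. Thus (K3) solves the problem with zero boundary and initial data when $b=c=0$.

To include $b$ and $c$, note that the embedding $X_1\subset H^1$ is compact. Hence for every $\rho>0$,
$$\|b\cdot\nabla z+cz\|_1\le\rho N_1(z)+C_\rho\|z\|_1 .$$
For $z$ with zero boundary and initial data, let $\mathcal E(t)=\int_0^t(N_1(z)^2+\|z_t\|_1^2)$. Then $\|z(t)\|_1^2\le T\mathcal E(t)$, and (K3) gives
$$\mathcal E(t)\le C\int_0^t\|z_t+Lz\|_1^2+C\int_0^t\mathcal E .$$
Gronwall's inequality and the method of continuity show that the full operator is also an isomorphism for zero boundary and initial data.

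For general data, Lemma 2.2(b) gives $Eg\in L^2(0,T;X_1)\cap H^1(0,T;L^2)$ and $u_0-Eg(0)\in H_0^1$, with norms bounded by the data. Let $h$ solve the heat equation with this initial value and zero boundary values. The energy estimate and (K2) bound $h$ in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$. The remainder $u-Eg-h$ solves a problem with zero boundary and initial data and forcing in $L^2(0,T;Y_1)$. This gives existence, uniqueness and a bound for $u$ in terms of the data.

Finally, $u-Eg$ is bounded in $L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})$, which embeds in $C([0,T];L^2)$. Apply these bounds to $u-v$ and use Lemma 2.2(a). ∎

**Remark 4.7.** The lateral penalty is that of [24], but the initial penalty is $H^1$ in place of $L^2$. An $L^2$ penalty is insufficient. To see this, let $e_k$ be a normalized Dirichlet eigenfunction with eigenvalue $\lambda_k$. The heat solution $w=e^{-\lambda_kt}e_k$ has initial $L^2$ norm one, while
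$$\int_0^T\|w\|_{H^{3/2}}^2\gtrsim\lambda_k^{1/2},\qquad\int_0^T\|w_t\|_{L^2}^2\gtrsim\lambda_k .$$
The same example, with a constant potential added, shows that the time-derivative bound stated in [24] also needs a stronger initial penalty.

## 5 Error Analysis: Dimension-Free Estimates for SSBE

On a convex domain no localization is needed. We use the Cordes condition with lower-order terms from [19]: for some $\mu>0$ and some bounded measurable $\gamma>0$,
$$|I-\gamma A|^2+\frac{\gamma^2|b|^2}{2\mu}+\frac{(\mu-\gamma c)^2}{\mu^2}\le1-\varepsilon. \tag{5.1}$$
If $b=c=0$, we allow $\mu=0$ and omit the last two terms.

**Theorem 5.1 (Explicit constants).** Let $\Omega$ be convex and suppose (5.1) holds. If $w\in X_1$ has trace in $H^1(\partial\Omega)$, then
$$\int_\Omega\delta|D^2w|^2\le\frac4{\varepsilon^2}\int_\Omega\delta|\gamma Lw|^2+\frac2\varepsilon\int_{\partial\Omega}\big(|\nabla_\tau w|^2+\mu w^2\big). \tag{5.2}$$
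If in addition $B_r(0)\subset\Omega\subset B_1(0)$, then
$$\frac{\|w\|_{H^1(\Omega)}^2}{|\Omega|}\le\frac{64}{d\varepsilon^2}\,\frac{\|\gamma Lw\|_{L^2(\Omega)}^2}{|\Omega|}+\frac{49(1+\mu)}{\varepsilon r^2}\,\frac{\|w\|_{H^1(\partial\Omega)}^2}{|\partial\Omega|}. \tag{5.3}$$

*Proof.* Put
$$\theta=\sqrt{1-\varepsilon},\quad P=\|\gamma Lw\|_1,\quad Z=\|\mu w-\Delta w\|_1,\quad D^2_\partial=\int_{\partial\Omega}(|\nabla_\tau w|^2+\mu w^2).$$
By (5.1) and Cauchy–Schwarz, $Z\le P+\theta N_\mu(w)$. Hence $Z^2\le P^2/(1-\theta)+\theta N_\mu(w)^2$. Lemma 4.1 gives $N_\mu(w)^2\le Z^2+D_\partial^2$. Since $1-\theta\ge\varepsilon/2$,
$$\max\{N_\mu(w)^2,Z^2\}\le\frac4{\varepsilon^2}P^2+\frac2\varepsilon D_\partial^2. \tag{5.4}$$
This proves (5.2).

Next let $g=w|_{\partial\Omega}$ and $B=\|g\|_{H^1(\partial\Omega)}$. Define $H(t\xi)=tg(\xi)$ for $\xi\in\partial\Omega$ and $0\le t\le1$. We have $r\le\xi\cdot n\le1$, the volume element is $t^{d-1}(\xi\cdot n)\,dt\,d\sigma$, and
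$$\nabla H(t\xi)=\nabla_\tau g+\frac{g-\xi\cdot\nabla_\tau g}{\xi\cdot n}\,n .$$
Thus $(\xi\cdot n)^2|\nabla H|^2\le2(g^2+|\nabla_\tau g|^2)$, and
$$d\|H\|_{L^2}^2\le B^2,\qquad d\|\nabla H\|_{L^2}^2\le2B^2/r .$$
For $z\in H_0^1$, the identity $d\int z^2=-2\int z\,x\cdot\nabla z$ gives $\|z\|_{L^2}\le\frac2d\|\nabla z\|_{L^2}$.

Let $z$ be the orthogonal projection of $w$ onto $H_0^1$ for the form $\mathcal E(v)=\int(|\nabla v|^2+\mu v^2)$. Then $\mathcal E(w-z)\le\mathcal E(H)$. By (K1),
$$\mathcal E(z)=\int_\Omega z(\mu w-\Delta w)\le Z\|z\|_{L^2}^{1/2}\|z/\delta\|_{L^2}^{1/2}\le\frac2{\sqrt d}\,Z\,\mathcal E(z)^{1/2}.$$
Together with (5.4), this yields
$$d\|\nabla w\|_{L^2}^2\le4Z^2+\Big(\frac2r+\mu\Big)B^2\le\frac{16}{\varepsilon^2}P^2+\frac{10(1+\mu)}{\varepsilon r}B^2 .$$
As $w-H\in H_0^1$ and $d\ge2$, we also have $\|w\|_{L^2}\le\|H\|_{L^2}+\|\nabla H\|_{L^2}+\|\nabla w\|_{L^2}$. Therefore
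$$d\|w\|_{H^1}^2\le4d\|\nabla w\|_{L^2}^2+\frac9rB^2\le\frac{64}{\varepsilon^2}P^2+\frac{49(1+\mu)}{\varepsilon r}B^2 .$$
Now use $\delta\le1$ and $d|\Omega|=\int_{\partial\Omega}\xi\cdot n\ge r|\partial\Omega|$. ∎

For $w=u-v$, the right side of (5.3) consists of the two averages in the SSBE loss of the equation scaled by $\gamma$. For fixed $\varepsilon$ and $\mu$, the constant is bounded independently of $d$ on the unit ball, and grows linearly in $d$ on the inscribed cube. Condition (5.1) itself becomes more restrictive as $d$ grows.

## 6 Conclusion

The SSBE loss remains stable when the leading coefficients are only measurable and the equation is fully nonlinear, under a Cordes condition that includes all continuous coefficients. It controls the $H^{3/2}$ error on domains of convex type, and every lower Sobolev norm on $C^1$ domains. For $d\ge3$, its boundary norm is the weakest in the scale $H^t(\partial\Omega)$ that gives stability for this class. Any bound on the population loss of a trained network therefore becomes an error bound in these norms.

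We have not settled the endpoint $H^{3/2}$ on general $C^1$ domains. The parabolic problem on such domains, or with coefficients merely measurable in time, is also not covered.

## Appendix A. Embedding and Extension: Proof of Lemma 2.2

By a partition of unity, it suffices to work with functions of bounded support on a Lipschitz epigraph $D=\{x_d>\varphi(x')\}$. There $\delta$ is comparable to $x_d-\varphi(x')$.

**(a)** Put $h_t(x)=h(x+te_d)$. Fubini's theorem gives
$$\int_0^\infty t^{\beta-1}\big(\|h_t\|_{H^1(D)}^2+\|\partial_th_t\|_{L^2(D)}^2\big)\,dt\le C\big(\|h\|_\beta^2+\|\nabla h\|_\beta^2\big).$$
By the trace characterization of interpolation spaces [12, Chapter 1, Section 10], the left side controls the squared norm of $h_0=h$ in
$$[H^1(D),L^2(D)]_{\beta/2}=H^{1-\beta/2}(D).$$
Apply this to $w$ and $\nabla w$.

**(b)** Regard the localized boundary datum as a function $g$ on $\mathbb R^{d-1}$, and put $U(x',y)=(\eta_y*g)(x')$. Then $\hat U=\hat\eta(y\xi)\hat g$. The function $\hat\eta$ is Schwartz, and $\nabla\hat\eta(0)=0$ because $\eta$ is even. Plancherel's theorem gives
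$$\sup_y\|U(\cdot,y)\|_{L^2}\le\|g\|_{L^2},\qquad\sup_y\|\nabla U(\cdot,y)\|_{L^2}\le C\|g\|_{H^1},\qquad\|\nabla U\|_{L^2(\mathbb R^d_+)}\le C\|g\|_{H^{1/2}},$$
$$\int_{\mathbb R^d_+}\big(y|D^2U|^2+y^{-1}|\partial_yU|^2\big)\le C\|\nabla g\|_{L^2}^2 .$$
The map $\Psi^{-1}$ changes only the last coordinate. By (2.1),
$$|D^2(U\circ\Psi^{-1})|\le C\big(|D^2U|+y^{-1}|\partial_yU|\big)\circ\Psi^{-1}.$$
Multiply $U\circ\Psi^{-1}$ by a fixed cutoff that is supported in the chart and equals one near the support of the corresponding partition function. Summing over the charts defines $E$, and the estimates above give its three mapping properties.

**(c)** The fundamental theorem of calculus and Cauchy–Schwarz give
$$|h(y)|^2\le C(1+|\log y|)\int_0^2t\big(|h|^2+|h'|^2\big)\,dt,\qquad0<y<1 .$$
Rescale this to vertical segments of length comparable to $\ell$, and integrate over the strip $\{\delta<a\}$. Since $\int_0^s(1+|\log y|)\,dy\le Cs^{1/2}$ for $s\le1$, this bounds the second term on the left of (c). For the first term, take $a=\ell$ and add the trivial estimate on $\{\delta\ge\ell\}$. ∎
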